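# Path-Matchings in Gain Graphs and Generic Jordan Forms in Classical Lie Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

The path-matchings of Cunningham and Geelen contain no odd circuits, because odd circuits cancel in the minors of the Tutte matrix. We label the edges by elements of a group and exclude only the odd circuits whose product is the identity. For these objects, with matroid constraints on the ends of the paths, we give a linear description of the convex hull and a polynomial-time oracle algorithm for the weighted problem. They govern the minors of a generic matrix whose transposed entries have prescribed ratios. From the ratios $\pm1$ we determine the Jordan type of a generic element of any sum of root spaces of a complex orthogonal or symplectic Lie algebra. This extends both Tutte's rank theorem and the theorem of Gansner and Saks on generic nilpotent matrices.

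## 1 Introduction

The *Tutte matrix* of a graph is the skew-symmetric matrix with one indeterminate for each edge. Its rank is twice the size of a largest matching [22]. Cunningham and Geelen [4] introduced path-matchings, which play the same role for its non-principal submatrices. They described the convex hull of path-matchings, with a matroid constraint at each end of the paths, and solved the weighted problem in polynomial time.

Now let $Y$ be a square matrix whose nonzero entries are distinct indeterminates. Here even the ranks of the powers are known. The nullity of $Y^k$ is the minimum of $\sum_P\min(k,|V(P)|)$ over all partitions of the vertices of the digraph of $Y$ into directed paths $P$ and directed circuits. For acyclic digraphs this is due to Gansner [8] and Saks [19], and for partial orders it identifies the Jordan type with the Greene–Kleitman partition. Poljak [18] treated general digraphs.

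We ask for the corresponding result for a Tutte matrix $B$. To regard $B$ as a linear operator, one chooses a symmetric form $\Omega$ and considers $\Omega^{-1}B$. Its Jordan type depends on all the minors of $B-s\Omega$, principal or not. This matrix has both skew and symmetric pairs of entries, so some odd circuits cancel and others survive. This raises a more general question: what becomes of path-matchings when the ratio of two transposed entries is an arbitrary constant? We answer both questions.

Let $G=(V,E)$ be a graph, with loops and parallel edges allowed, and let $\Gamma$ be a group. We call $G$ a *gain graph* [24] if each oriented edge has a *gain* in $\Gamma$, opposite orientations having inverse gains. The gain $g(W)$ of a walk $W$ is the product of the gains along it. A circuit is *balanced* if its gain is $1$, and a set of edges is balanced if all its circuits are. A loop is an odd circuit. To *switch* by $f:V\to\Gamma$ is to replace the gain $g$ of each edge from $u$ to $v$ by $f(u)gf(v)^{-1}$. Switching preserves balance, and a set of edges is balanced exactly when some switching makes all its gains $1$.

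Let $T_1,T_2$ be disjoint vertex sets, neither spanning an edge, and put $R=V\setminus(T_1\cup T_2)$. Let $M_1,M_2$ be matroids of the same rank $r$ on $T_1,T_2$. A *basic path-matching* of the gain graph is a vertex-disjoint collection $K$ that covers $R$ and consists of

- $r$ paths from a basis of $M_1$ to a basis of $M_2$, with interior vertices in $R$;
- *matching edges*, each joining two distinct vertices of $R$;
- unbalanced odd circuits in $R$.

Its vector $\psi^K\in\mathbf R^E$ is $2$ on the matching edges, $1$ on the paths and circuits, and $0$ elsewhere. Given edge weights $w$, the weight of $K$ is $w\psi^K$. When $\Gamma$ is trivial these are the definitions of [4].

### Algorithms

We count an independence test as one step, and likewise a multiplication, inversion or comparison in $\Gamma$.

**Theorem 1.1** *For rational weights, a maximum-weight basic path-matching of a gain graph can be found, or shown not to exist, in polynomial time.*

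Packings with a prescribed family of odd circuits have been studied without weights by Cornuéjols, Hartvigsen and Pulleyblank [2], and in a directed setting by Pap [17]. Weighted results are known when triangles are excluded [3], when all odd circuits are excluded [4], [12], [20], and for certain exclusions specified by vertex sets [21]. In a gain graph, one odd circuit may be allowed while another on the same vertices is excluded.

### Polyhedra

For $S\subseteq V$, let $\delta(S)$ be the set of edges leaving $S$, and let $\gamma(S)$ be the set of edges inside $S$. For $x\in\mathbf R^E$, let $x(F)$ be the sum of $x$ over $F$. Let $d_x(v)$ be the sum of $x$ over the edges at $v$, with loops counted twice. Let $\mathcal B(M_i)$ be the base polytope of $M_i$, and let $\mathrm{conv}(\mathcal K)$ be the convex hull of the vectors $\psi^K$.

**Theorem 1.2** *A vector $x\in\mathbf R^E$ lies in $\mathrm{conv}(\mathcal K)$ if and only if*

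$$
\begin{aligned}
d_x(v)&=2 && (v\in R) && (1)\\
x(\delta(S))&\ge r && (T_1\subseteq S\subseteq T_1\cup R) && (2)\\
x(F)&\le |S|-1 && (S\subseteq R,\ |S|\text{ odd},\ F\subseteq\gamma(S)\text{ balanced}) && (3)\\
(d_x(v):v\in T_i)&\in\mathcal B(M_i) && (i=1,2) && (4)\\
x&\ge0. && && (5)
\end{aligned}
$$

If every circuit is balanced, we may take $F=\gamma(S)$ in (3), and we obtain Theorem 1.4 of [4]. If no circuit is balanced, then $F$ is a forest, so (3) follows from (1) and (5), and we obtain Theorem 3.1 of [4]. Thus those two polytopes are the extreme members of one family. Theorem 1.2 is proved in Section 3, by adapting the shrinking argument of [4].

Separating (3) takes more work. For a fixed $S$, finding the heaviest balanced $F$ includes the maximum cut problem. In Section 4 we show that $S$ and $F$ can nevertheless be chosen together efficiently.

**Theorem 1.3** *Given a rational $x$ satisfying (1) and (5), one can in polynomial time find a violated inequality (3) or determine that there is none.*

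**Proof of Theorem 1.1 from Theorems 1.2 and 1.3:** We test (1) and (5) directly, (2) by a minimum cut computation, (4) by submodular function minimization, and (3) by Theorem 1.3. The ellipsoid method [10] then finds an optimal extreme point, or shows that the polytope is empty. That point is some $\psi^K$, and $K$ can be read from it. ∎

### Jordan forms

Let $n=|V|$, and let $\Omega$ be a $V$ by $V$ signed permutation matrix that is symmetric or skew-symmetric. Its nonzero entries lie in positions $(v,\bar v)$ for an involution $v\mapsto\bar v$. Let $G$ be an ordinary graph on $V$. We consider two cases.

- In the *orthogonal case*, $\Omega$ is symmetric, $G$ has no loops, and $B$ is its Tutte matrix.
- In the *symplectic case*, $\Omega$ is skew-symmetric, and $B$ is the symmetric matrix with one indeterminate for each edge or loop of $G$.

Put $X=\Omega^{-1}B$, so that $X^T\Omega+\Omega X=0$. With $\Omega$ antidiagonal, the generic element of any sum of root spaces of $\mathfrak{so}_n(\mathbf C)$ or $\mathfrak{sp}_n(\mathbf C)$ has this form.

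A set of vertices is *matchable* if it is the vertex set of a matching of $G$. A pair $(S,T)$ is *linked* if some bijection from $S$ to $T$ sends each vertex to a neighbour, where a vertex with a loop is its own neighbour. Put

$$\varphi_k(S,T)=|S\cup\bar T|-\frac k2\,|S\,\triangle\,\bar T|.$$

**Theorem 1.4** *Let $k\ge1$. In the orthogonal case,*

$$\operatorname{rank}X^k=\max\{\varphi_k(S,T): S\text{ and }T\text{ matchable}\}.$$

*In the symplectic case,*

$$\operatorname{rank}X^k=\max\{\tfrac12\varphi_k(S,S)+\tfrac12\varphi_k(T,T):(S,T)\text{ linked}\}.$$

Since $\varphi_1(S,T)=\frac12(|S|+|T|)$, the first formula with $k=1$ is Tutte's rank theorem. We recover the formula of Gansner and Saks in Section 2.

Generic Jordan types in these algebras are classical for nilradicals of parabolic subalgebras [1]. For intersections of two maximal nilpotent subalgebras they are given by an algorithm of van Leeuwen [13]. We know of no earlier formula for an arbitrary set of roots.

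The symmetry does more than force certain ranks to be even. For example, the nilradical in $\mathfrak{so}_8$ with diagonal blocks of sizes $1,1,2,2,1,1$ has generic type $(5,3)$. Independent entries in the same positions would give $(6,2)$. The rank of $X^4$ drops from $2$ to $1$, although $\Omega X^4$ is symmetric.

By the *Jordan type* of $X$ we mean the list of block sizes of each eigenvalue, over an algebraic closure of the field of the indeterminates. Nonzero eigenvalues can be repeated, and can have nontrivial blocks.

**Theorem 1.5** *In both cases, every nonzero eigenvalue of $X$ has multiplicity at most two. The Jordan type of $X$ can be computed deterministically in polynomial time, by solving ordinary weighted matching problems in a graph on $2n$ vertices.*

Theorem 2.5 gives the combinatorial rule for the nonzero eigenvalues.

## 2 Applications

We use the following observation several times. Suppose that a collection satisfies the definition of a basic path-matching, except that it also has even circuits, with entry $1$ on their edges. Then its vector lies in $\mathrm{conv}(\mathcal K)$, because an even circuit is the average of its two doubled perfect matchings.

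### Minors

Let the gains be nonzero elements of a field. Orient each edge $e$ arbitrarily, say from $u$ to $v$ with gain $g$, and give it an indeterminate $t_e$. The *matrix of the gain graph* is obtained by adding, for each such edge, $t_e$ to entry $(u,v)$ and $-gt_e$ to entry $(v,u)$. We denote it by $A$. Gain $1$ gives a skew pair of entries, and gain $-1$ gives a symmetric pair.

For $I,J\subseteq V$, put $T_1=I\setminus J$ and $T_2=J\setminus I$. Let $G_{I,J}$ be the subgraph induced by $I\cup J$, with the edges inside $T_1$ and inside $T_2$ removed.

**Theorem 2.1** *If $|I|=|J|$, the convex hull of the exponent vectors of $\det A[I,J]$ is $\mathrm{conv}(\mathcal K)$ for $G_{I,J}$ with free matroids.*

**Proof:** A term in the full expansion selects oriented edges so that each vertex of $I$ is a tail once and each vertex of $J$ is a head once. These form disjoint paths from $T_1$ to $T_2$, edges used in both directions, and directed circuits. The monomial determines everything except the directions of the circuits. Reversing a circuit $C$ leaves the sign of the permutation unchanged and multiplies the term by $(-1)^{|C|}g(C)$. So the coefficient of the monomial is a nonzero constant times

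$$\prod_C\bigl(1+(-1)^{|C|}g(C)\bigr).\qquad(6)$$

The factor of an odd circuit vanishes exactly when the circuit is balanced. Hence every $\psi^K$ is an exponent vector. By the observation above, every exponent vector lies in $\mathrm{conv}(\mathcal K)$. ∎

The least orders of the minors of a matrix in $s$ determine its Smith form at $s=0$. For independent entries they are found by weighted bipartite matching [15]. Here we have the following.

**Corollary 2.2** *Suppose that the gains are rational, and replace each $t_e$ by $t_es^{w_e}$ with $w_e$ an integer. Given $I,J$ and $p\le\min(|I|,|J|)$, the least order in $s$ of a $p$ by $p$ minor of $A[I,J]$ can be computed in polynomial time.*

**Proof:** Start with $G_{I,J}$. Attach to each $i\in I$ a new pendant vertex, placed in $T_2$. Attach to each $j\in J$ a new pendant vertex, placed in $T_1$. The new edges have weight $0$ and gain $1$. Let $M_1$ be the direct sum of the free matroid on $I\setminus J$ and the uniform matroid of rank $|J|-p$ on its new vertices. Define $M_2$ likewise, with rank $|I|-p$ on its new vertices.

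A choice of bases borders $A[I,J]$ with rows and columns that each have one nonzero entry. The bordered determinant is a monomial in the new indeterminates times a $p$ by $p$ minor, and every such minor arises. By Theorem 2.1, the required order is the minimum weight of a basic path-matching, so Theorem 1.1 applies. The algorithm of Section 4 only forms products of $O(|V|)$ gains, so the numbers have polynomial size. ∎

### The double cover

For the rest of this section we work over $\mathbf C$. A *signed graph* is a gain graph $H$ with gains $\pm1$ and no loop of gain $1$. Its *double cover* $\tilde H$ has two vertices $v^+,v^-$ for each vertex $v$. An edge $uv$ of gain $1$ has the *lifts* $u^+v^+$ and $u^-v^-$. An edge of gain $-1$ has the lifts $u^+v^-$ and $u^-v^+$, which coincide for a loop. The *projection* of a matching of $\tilde H$ is the vector counting the lifts of each edge that it uses.

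Switching at $v$ interchanges $v^+$ and $v^-$. In the matrix it changes the sign of row $v$ and of some indeterminates.

**Lemma 2.3** *Let $A$ be the matrix of a signed graph $H$. The exponent vectors occurring in the $p$ by $p$ minors of $A$ are exactly the projections of the matchings of size $p$ in $\tilde H$.*

**Proof:** A vector of either kind has sum $p$ and consists of disjoint paths, circuits and doubled edges. By (6), such a vector occurs in some minor if and only if $(-1)^{|C|}g(C)=1$ for each of its circuits.

A doubled edge is always the projection of a matching. Along a path or circuit, the lifts of consecutive edges must use different copies of their common vertex, so the first lift determines the others. Thus a path $P$ from $u$ to $v$, with $|P|$ edges, always lifts to a matching, and

$$\text{the lift starting at }u^+\text{ ends at }v^-\iff(-1)^{|P|}g(P)=1.\qquad(7)$$

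Applying this with $u=v$ shows that a circuit $C$ lifts exactly when $(-1)^{|C|}g(C)=1$. ∎

### The eigenvalue zero

Let $G,B,\Omega,X$ be as in Theorem 1.4. Form a signed graph $H$ by adding to $G$ a *form edge* $v\bar v$ for each orbit of the involution; this is a loop if $v=\bar v$. Give an edge gain $1$ if the matrix it comes from, $B$ or $\Omega$, is skew-symmetric, and gain $-1$ otherwise.

Multiply row $v$ and column $v$ of $B-s\Omega$ by a new indeterminate, for each $v$. The coefficients belonging to the edges of $H$ are then algebraically independent. So $X-s\,\mathrm{Id}$ is equivalent, by invertible matrices not involving $s$, to the matrix $A(s)$ obtained from the matrix of $H$ by multiplying the indeterminates of the form edges by $s$.

**Proof of Theorem 1.4:** Let $e_1\le\dots\le e_n$ be the sizes of the Jordan blocks of $X$ for the eigenvalue $0$, padded with zeros. The least order in $s$ of a $p$ by $p$ minor of $A(s)$ is $e_1+\dots+e_p$. Also,

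$$n-\operatorname{rank}X^k=\sum_i\min(k,e_i)=\min_{0\le p\le n}\bigl(e_1+\dots+e_p+k(n-p)\bigr).$$

Let $j(N)$ be the number of lifts of form edges in a matching $N$ of $\tilde H$. By Lemma 2.3,

$$n-\operatorname{rank}X^k=\min_N\bigl(j(N)+k(n-|N|)\bigr).\qquad(8)$$

Thus a lifted form edge costs $1$ and an uncovered vertex costs $k/2$. Once the lifts of edges of $G$ are chosen, we may therefore use every lifted form edge that remains available.

In the orthogonal case, the lifts of $G$ form two disjoint copies of $G$, in which we cover matchable sets $S$ and $T$. The edge $v^+\bar v^-$ is available when $v\notin S\cup\bar T$, and $|S\triangle\bar T|$ vertices stay uncovered. The cost is $n-\varphi_k(S,T)$.

In the symplectic case, the lifts of $G$ form a bipartite graph, in which we cover $S^+\cup T^-$ for a linked pair $(S,T)$. Among the vertices $v^+$, there are $\frac12(n-|S\cup\bar S|)$ available lifted form edges, and $\frac12|S\triangle\bar S|$ vertices stay uncovered. These contribute $\frac12(n-\varphi_k(S,S))$. The vertices $v^-$ contribute $\frac12(n-\varphi_k(T,T))$ in the same way. ∎

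**Remark** By (8), $\operatorname{rank}X^k+(k-1)n$ is the maximum weight of a matching of $\tilde H$, with weight $k-1$ on lifted form edges and $k$ on the others. The total dual integrality theorem for matchings [5] therefore supplies an integral certificate for the rank.

**The formula of Gansner and Saks.** Let $Y$ be an $m$ by $m$ matrix whose nonzero entries are distinct indeterminates. Take $X=\mathrm{diag}(Y,-Y^T)$, with the symmetric form that interchanges the two halves. Then $H$ is bipartite, so each projection is a sum of two matchings of $H$, and doubling the better one does not increase the cost in (8). Hence the nullity of $Y^k$ is the minimum of $j(N)+k(m-|N|)$ over matchings $N$ of $H$.

Such a matching describes a partition of the digraph of $Y$ into circuits at cost $0$, paths at cost $k$, and single vertices at cost $1$. This is the formula quoted in Section 1.

### Nonzero eigenvalues

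A connected graph is *matching covered* if each edge lies in a perfect matching. We use two facts about such a graph $H$; see [14, Sections 5.2 and 5.4].

- *The canonical partition.* Write $u\sim v$ if $u=v$ or $H-u-v$ has no perfect matching. This is an equivalence relation.
- *The two-ear theorem.* There are matching covered subgraphs $H_0\subset\dots\subset H_m=H$, where $H_0$ is an edge and each $H-V(H_i)$ has a perfect matching. Each $H_{i+1}$ arises by adding one ear, or two vertex-disjoint ears, to $H_i$. An *ear* is a path of odd length meeting $H_i$ in just its ends.

By refining the sequence, we may assume that two ears are added only when neither alone gives a matching covered graph.

**Lemma 2.4** *Let $A$ be the matrix of a matching covered signed graph $H$. If $\det A$ is the square of a polynomial over $\mathbf C$, then $H$ is balanced.*

**Proof:** Suppose not, and let $H_{i+1}$ be the first unbalanced graph in the sequence. Switch so that all gains in $H_i$ are $1$. Then some new ear has gain $-1$. The matrix $A_i$ of $H_i$ has a skew-symmetric inverse $Z$. By Jacobi's identity, $Z[S,S]$ is nonsingular exactly when $H_i-S$ has a perfect matching. In particular, $Z_{uv}=0$ if and only if $u\sim v$ in $H_i$.

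Outside $H_{i+1}$, set the indeterminates to $1$ on a perfect matching of $H-V(H_{i+1})$ and to $0$ elsewhere. On each new ear, set all but the first indeterminate to $1$. Eliminate the interior vertices of the ears in adjacent pairs, by Schur complements. Each ear becomes a single edge whose gain is the gain of the ear, and the determinant is still a square.

If there is one ear, with ends $a,b$ and indeterminate $t$, then $Z_{ab}\ne0$. The determinant is $(1-Z_{ab}^2t^2)\det A_i$, which is not a square.

So there are two ears, with ends $a,b$ and $c,d$, gains $g,g'$, and indeterminates $t,t'$. Then $a\sim b$ and $c\sim d$. A perfect matching of $H_{i+1}$ that uses the end edges of one ear must use those of the other, so $H_i-\{a,b,c,d\}$ has a perfect matching. Put $\alpha=Z_{ac}Z_{bd}$ and $\beta=Z_{ad}Z_{bc}$. The principal minor of $Z$ on $\{a,b,c,d\}$ is $(\alpha-\beta)^2$, so $\alpha\ne\beta$. Hence $a$ and $c$ lie in different classes, and so $\alpha\beta\ne0$.

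Direct expansion shows that the determinant is $\det A_i$ times

$$1+\bigl((1+gg')\beta-(g+g')\alpha\bigr)tt'+gg'(\alpha-\beta)^2(tt')^2.$$

As a quadratic in $tt'$, this has discriminant $16\alpha\beta$ if $g=g'=-1$, and $4(\alpha-\beta)^2$ if $g=-g'$. Neither is zero, a contradiction. ∎

Now let $H$ be any signed graph on $V$ whose matrix $A$ is nonsingular. Call an edge *active* if one of its lifts lies in a perfect matching of $\tilde H$. By Lemma 2.3, these are the edges occurring in $\det A$. A *piece* is the vertex set $U$ of a component of the graph of active edges. We call the piece balanced if its active edges are balanced.

For a balanced piece $U$, switch so that its active edges have gain $1$. Call $U$ *coupled* if there are $u,v\in U$, possibly equal, such that $\tilde H$ has a matching covering exactly $u^+$, $v^-$ and both copies of $V\setminus U$. Since the active edges connect $U$, this does not depend on the switching chosen.

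**Theorem 2.5** *The determinant of $A$ is the product of the polynomials $\det A[U,U]$ over the pieces $U$, and no two of these share an indeterminate.*

*(a) If $U$ is unbalanced, then $\det A[U,U]$ has no repeated factor.*

*(b) If $U$ is balanced, then $\det A[U,U]=\pm\pi^2$ with $\pi$ irreducible. Modulo $\pi$, the matrix $A$ has nullity one if $U$ is coupled, and nullity two otherwise.*

**Proof:** The cover of each piece has a perfect matching. So every perfect matching of the cover of one piece extends to $\tilde H$, and $\det A[U,U]$ involves exactly the active edges in $U$. Setting the inactive indeterminates to zero gives the first assertion.

For each vertex $v$, grade the polynomial ring by giving $t_e$ degree equal to the number of ends of $e$ at $v$. Then $\det A[U,U]$ is homogeneous of degree two at each $v\in U$. Its factors are therefore homogeneous at each vertex.

To prove (a), suppose that $\det A[U,U]=\pi^2q$ with $\pi$ nonconstant. Then $\pi$ has degree one on a nonempty set $U_0\subseteq U$ and degree zero elsewhere, and $q$ has degree zero on $U_0$. No edge leaving $U_0$ occurs in either factor. Hence $U_0=U$ and $q$ is constant. The monomials of $\pi$ are perfect matchings of $U$, and they use every active edge in $U$. These edges thus form a matching covered graph, which is balanced by Lemma 2.4.

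To prove (b), switch so that the active edges in $U$ have gain $1$. Their matrix $A_0$ is skew-symmetric; let $\pi$ be its Pfaffian. It has degree one at each vertex of $U$. A proper factorization would split $U$ into two sets joined by no active edge, so $\pi$ is irreducible. Since $\pi^2$ is the exact power of $\pi$ dividing $\det A$, the nullity modulo $\pi$ is one or two.

Put $W=V\setminus U$. The matrix $A[W,W]$ is nonsingular and contains no indeterminate of $A_0$. Write its Schur complement in $A$ as $A_0+L$. Then $L$ contains no indeterminate of $A_0$, and $A_0+L$ has the same nullity modulo $\pi$ as $A$.

**Claim 1** *The nullity is two if and only if $L$ is skew-symmetric.*

If $L$ is skew-symmetric, then the nullity is even, because $|U|$ is even. Conversely, suppose that it is two. Then $A_0(t)+L$ has nullity at least two at every complex zero $t$ of $\pi$.

Choose a zero $t$ at which $\partial\pi/\partial t_e\ne0$ for every active edge $e$ in $U$. This is possible because $\pi$ is irreducible and divides none of these derivatives. For $e=uv$, the derivative is, up to sign, the Pfaffian of $A_0$ with $u,v$ deleted. So $A_0(t)$ has nullity exactly two, and its kernel projects onto the coordinates $u,v$. Hence the kernel contains a vector $y$ with no zero coordinate.

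Since $\pi$ is homogeneous, $A_0(t)+\tau L$ has nullity at least two for every $\tau\ne0$. Its Schur complement on the kernel of $A_0(t)$ is therefore zero. The term linear in $\tau$ is the restriction of $L$ to that kernel, so $y^TLy=0$.

We may replace each $t_{uv}$ by $t_{uv}z_uz_v$, for arbitrary nonzero numbers $z_v$. This gives another such zero of $\pi$ and replaces $y_v$ by $y_v/z_v$. So the quadratic form of $L$ vanishes identically, which proves Claim 1.

**Claim 2** *$L$ is skew-symmetric if and only if $U$ is not coupled.*

Delete the active edges in $U$; none has a lift of the form $u^+v^-$. In what remains,

$$L_{uu}=\det A[W+u,W+u]\big/\det A[W,W].$$

By Lemma 2.3, this is nonzero exactly when the pair $u,u$ shows $U$ to be coupled. For $u\ne v$,

$$L_{uv}\det A[W,W]=\sum_P(-1)^{|P|-1}a(P)\det A[W\setminus V(P),W\setminus V(P)].$$

Here $P$ runs over the paths from $u$ to $v$ with interior in $W$, and $a(P)$ is the product of the contributions of its oriented edges. Different paths give different monomials. Reversing $P$ multiplies $a(P)$ by $(-1)^{|P|}g(P)$. So $L_{uv}+L_{vu}\ne0$ exactly when some path with $(-1)^{|P|}g(P)=1$ has a nonzero term. By (7) and Lemma 2.3, this says that the pair $u,v$ shows $U$ to be coupled. This proves Claim 2, and with it (b). ∎

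**Proof of Theorem 1.5:** Let $H$ and $A(s)$ be as in the proof of Theorem 1.4. The lifted form edges are a perfect matching of $\tilde H$. So $A$ is nonsingular, and each piece is closed under $v\mapsto\bar v$.

The substitution taking $A$ to $A(s)$ is an automorphism of $\mathbf C[t,s,s^{-1}]$. It takes an irreducible factor $\pi$ of $\det A$ to a power of $s$ times an irreducible polynomial $\pi^*$ not divisible by $s$. Distinct factors give distinct polynomials $\pi^*$. By Gauss's lemma, their roots in $s$ are simple and pairwise distinct, and these roots are the nonzero eigenvalues of $X$. Moreover, a minor of $A(s)$ vanishes at a root of $\pi^*$ exactly when $\pi$ divides the corresponding minor of $A$.

Thus the algebraic multiplicity of such an eigenvalue is the multiplicity of $\pi$ in $\det A$. Its geometric multiplicity is the nullity of $A$ modulo $\pi$. By Theorem 2.5, each nonzero eigenvalue belongs to $X[U,U]$ for exactly one piece $U$, and its block sizes in $X$ are

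- $(1)$, if $U$ is unbalanced;
- $(2)$, if $U$ is balanced and coupled;
- $(1,1)$, if $U$ is balanced and not coupled.

The pieces and their kinds are found by perfect matching tests in subgraphs of $\tilde H$. The number of nonzero eigenvalues of $X[U,U]$, with multiplicity, is the rank of $X[U,U]^{|U|}$. This rank is given by (8), as are the block sizes of $X$ at zero. ∎

For example, consider the following element of $\mathfrak{sp}_4$:

$$X=\begin{pmatrix}0&a&c&0\\ b&0&0&0\\ 0&0&0&-b\\ 0&0&-a&0\end{pmatrix}.$$

The active edges form a balanced circuit of length four, and the loop belonging to $c$ makes the piece coupled. So each of $\pm\sqrt{ab}$ has one block of size two.

## 3 Proof of the polyhedral theorem

The first lemma is Theorem 3.1 of [4]. We recall its proof, since we need it with loops and parallel edges.

**Lemma 3.1** *The polytope $P'$ defined by (1), (2), (4) and (5) has integral extreme points.*

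**Proof:** Replace each edge, including each loop, by two opposite arcs. Discard the arcs entering $T_1$ or leaving $T_2$. Let $Q$ consist of the nonnegative arc weightings such that each vertex of $R$ has in-weight and out-weight $1$, the out-weights on $T_1$ lie in $\mathcal B(M_1)$, and the in-weights on $T_2$ lie in $\mathcal B(M_2)$. The conditions on tails define a face of a matroid polytope, and so do the conditions on heads. Hence $Q$ is integral [7].

It suffices to show that adding the weights of opposite arcs maps $Q$ onto $P'$. The image lies in $P'$, since each set $S$ in (2) has net outflow $r$. Conversely, let $x\in P'$. By (2), there is a flow of value $r$ from $T_1$ to $T_2$ within the capacities $x$. It saturates every edge at $T_1\cup T_2$. Dividing the unused capacity of each edge equally between its two arcs extends the flow to a point of $Q$ with image $x$. ∎

**Proof of Theorem 1.2:** Each $\psi^K$ clearly satisfies (1), (2), (4) and (5). For $S,F$ as in (3), we have $\psi^K(F)\le|S|$ by (1). If equality held, every component of $K$ meeting $S$ would lie in $F$. Since $F$ is balanced, these components would be matching edges, which is impossible for odd $|S|$. So (3) holds.

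For the converse we use induction on $|V|+|E|$. Let $x$ be an extreme point of the polytope (1)–(5). We may assume that $x>0$, since an edge with $x_e=0$ can be deleted. In particular there is no balanced loop, by (3) with $|S|=1$.

Suppose first that no inequality (3) with $F\ne\emptyset$ is tight. Then $x$ is an extreme point of $P'$, so it is integral. It consists of disjoint doubled edges, circuits, and paths whose ends form a basis of $M_1$ and a basis of $M_2$. No path has both ends in $T_1$, for otherwise $T_1$ together with its interior would violate (2). By counting, every path therefore joins $T_1$ to $T_2$. Every odd circuit is unbalanced, by (3). Splitting the even circuits shows that $x\in\mathrm{conv}(\mathcal K)$.

Now suppose that (3) is tight for $S$ and $F\ne\emptyset$. Then $|S|\ge3$. Switch so that all gains in $F$ are $1$. Form $G'$ by deleting $F$ and identifying $S$ to a single vertex $\sigma$. The edges of $\gamma(S)\setminus F$ are kept, as loops with their gains. Let $x'$ be the restriction of $x$ to $G'$.

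**Claim** *The vector $x'$ satisfies (1)–(5) for $G'$.*

We have $d_{x'}(\sigma)=2|S|-2x(F)=2$. The only other constraints that are not inherited directly are those of type (3) for $S',F'$ with $\sigma\in S'$. A switching that makes the gains of $F'$ equal to $1$ extends to $G$, using the same value throughout $S$. So $F\cup F'$ is balanced. Applying (3) to it, with the odd set $S\cup(S'-\sigma)$, gives

$$x(F)+x(F')\le|S|+|S'|-2.$$

Hence $x'(F')\le|S'|-1$, which proves the claim.

By induction, $x'$ is the expectation of $\psi^K$ for a random basic path-matching $K$ of $G'$.

By (1), (3) and Edmonds' theorem [6], the restriction of $\frac12x$ to $F$ lies in the matching polytope of $(S,F)$. Its sum is $\frac12(|S|-1)$. So it is the expected incidence vector of a random matching $N$ that misses exactly one vertex of $S$. Let $m_v$ be the probability that $N$ misses $v$. By (1), the ends at $v$ of the edges outside $F$ have total weight $2m_v$.

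Choose $K$ at random. Counted with the multiplicities in $\psi^K$, it has two edge-ends at $\sigma$. These come from vertices $u,v\in S$, which may coincide. Choose $N_u$ from the distribution of $N$ conditioned on missing $u$, and choose $N_v$ likewise. Let $z$ be the sum of $\psi^K$ and the incidence vectors of $N_u$ and $N_v$. Each vertex $a\in S$ occurs among $u,v$ an expected $2m_a$ times. Therefore the expectation of $z$ is $x$.

It remains to show that each $z$ lies in $\mathrm{conv}(\mathcal K)$. The matchings $N_u,N_v$ together form doubled edges, even circuits, and one path of even length from $u$ to $v$. This path has gain $1$, and it is inserted at $\sigma$ into a component of $K$.

- If that component is a matching edge, then $u=v$, and it remains a matching edge.
- If it is a path, it remains a path with the same ends.
- If it is an odd circuit, possibly a loop, it keeps its parity and its gain, and so remains unbalanced.

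Splitting the even circuits completes the proof. ∎

## 4 Separation

Fix a rational $x$ satisfying (1) and (5). Adjoin to $\Gamma$ a symbol $0$, with $0g=g0=0$. Regard $\Gamma\cup\{0\}$ as the vertex set of a star with centre $0$ and edges of length one, and let $\rho$ be its metric.

A *labelling* is a map $f:V\to\Gamma\cup\{0\}$ whose support $S(f)$ lies in $R$. For an edge $e$ from $u$ to $v$ with gain $g$, put $\ell_e(f)=\rho(f(u)g,f(v))$. This does not depend on the orientation. The *cost* of $f$ is

$$c(f)=\sum_e x_e\ell_e(f).$$

Multiplying $f$ on the left by a group element does not change its cost.

Let $F(f)$ be the set of edges inside $S(f)$ with $\ell_e(f)=0$. For every other edge, $\ell_e(f)$ is its number of ends in $S(f)$. So by (1),

$$c(f)=2|S(f)|-2x(F(f)).$$

The set $F(f)$ is balanced. Conversely, every balanced subset of $\gamma(S)$ lies in $F(f)$ for some $f$ with support $S$. Call $f$ *odd* if $|S(f)|$ is odd. Then (3) holds if and only if every odd labelling has cost at least $2$. So it suffices to find a cheapest odd labelling.

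For $U\subseteq S(f)$, let $f|U$ agree with $f$ on $U$ and vanish elsewhere. The function $U\mapsto c(f|U)$ is a cut function. Indeed, take the graph $(S(f),F(f))$ with capacities $x$, and join each vertex $v$ to one extra vertex. Give the new edge the total weight of the ends at $v$ of edges outside $F(f)$. Then $c(f|U)$ is the capacity of the cut around $U$. In particular, the algorithm of Padberg and Rao [16] finds a cheapest odd restriction of any given labelling. We shall see that only $|R|$ labellings need to be tried.

We use two known tools from the theory of $k$-submodular relaxations [11], [23], and include their short proofs. For labellings $f,h$, let $f\sqcap h$ take the common value where $f$ and $h$ agree, and $0$ elsewhere. Let $f\sqcup h$ be $0$ where they have different nonzero values, and elsewhere let it take their nonzero value, if there is one.

**Lemma 4.1** $c(f\sqcap h)+c(f\sqcup h)\le c(f)+c(h)$.

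**Proof:** We prove the inequality for each $\ell_e$. Both operations commute with right multiplication, so we may assume that $e=uv$ has gain $1$. Let $m_u$ be the midpoint of $f(u)$ and $h(u)$ in the star, and define $m_v$ likewise. The values of $f\sqcap h$ and $f\sqcup h$ are obtained by rounding these midpoints towards the centre and away from it. Hence

$$\ell_e(f\sqcap h)+\ell_e(f\sqcup h)=2\rho(m_u,m_v).$$

Distance in a tree is convex, so the right side is at most $\ell_e(f)+\ell_e(h)$. ∎

**Lemma 4.2** *Given $u\in R$, a cheapest labelling with $f(u)\ne0$ can be found in polynomial time.*

**Proof:** Consider the problem of minimizing $\sum x_e\ell_e$ over lengths $0\le\ell_e\le2$ subject to two conditions:

- each walk from $u$ to $T_1\cup T_2$ has length at least $1$;
- each closed walk at $u$ with gain different from $1$ has length at least $2$.

If $f(u)\ne0$, then $\ell(f)$ is feasible, by the triangle inequality for $\rho$.

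Given $\ell$, take a shortest-path tree from $u$ in its component. Let $D(v)$ be the length, and $h(v)$ the gain, of the tree path to $v$. Call an edge from $a$ to $b$ with gain $g$ *inconsistent* if $h(a)g\ne h(b)$. A closed walk with gain different from $1$ uses an inconsistent edge. Conversely, each inconsistent edge forms such a walk with two tree paths. So the second condition says that

$$D(a)+\ell_e+D(b)\ge2\quad\text{for every inconsistent edge }e=ab.\qquad(9)$$

We can therefore separate both conditions, using inequalities with coefficients at most $2$, and find an optimal $\ell$ by [10].

For this $\ell$, choose $\theta$ uniformly in $(0,1)$. Let $f_\theta$ equal $h$ on $\{v:D(v)<\theta\}$ and $0$ elsewhere. This is a labelling with $f_\theta(u)\ne0$.

For a consistent edge $e=ab$, the expectation of $\ell_e(f_\theta)$ is at most $|D(a)-D(b)|\le\ell_e$. For an inconsistent edge it is

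$$\max(0,1-D(a))+\max(0,1-D(b)).$$

This is at most $\ell_e$, by (9) if both terms are positive, and by $|D(a)-D(b)|\le\ell_e$ otherwise. Edges in other components contribute nothing. So the expected cost is at most the optimal value of the linear program. There are at most $|V|$ different labellings $f_\theta$, and the cheapest of them is optimal. ∎

The remaining step forces the parity by fixing one vertex. It is in the spirit of the method of Goemans and Ramakrishnan [9] for submodular functions.

**Proof of Theorem 1.3:** We may assume that $R\ne\emptyset$. For each $u\in R$, compute a labelling $f_u$ by Lemma 4.2, and then a cheapest odd restriction of $f_u$. We show that one of these restrictions is a cheapest odd labelling.

Let $h$ be a cheapest odd labelling whose support $S$ is as small as possible. Call a proper subset $U$ of $S$ *cheap* if $c(h|U)\le c(h)$. By the choice of $h$, every cheap set has even size.

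**Claim** *Some $u\in S$ lies in no cheap set.*

Otherwise, choose a cover of $S$ by cheap sets with minimum total size. Suppose that two members $U,W$ intersect. Since we are dealing with a cut function,

$$c(h|(U\setminus W))+c(h|(W\setminus U))\le c(h|U)+c(h|W)\le2c(h).$$

So one of the differences, say $U\setminus W$, is cheap. Replacing $U$ by it gives a smaller cover. Thus the cover is a partition of $S$ into even sets. This is impossible, and the claim follows.

Take this $u$, and multiply $h$ on the left so that $h(u)=f_u(u)$. Then $f_u\sqcup h$ is nonzero at $u$, so its cost is at least $c(f_u)$. By Lemma 4.1, $c(f_u\sqcap h)\le c(h)$. But $f_u\sqcap h=h|U$ for a set $U\subseteq S$ containing $u$. By the claim, $U=S$. Hence $h$ is a restriction of $f_u$, as required. ∎

**Remark** We have not proved an analogue for gain graphs of the total dual integrality theorem of [4]. The algorithm of Theorem 1.1 relies on the ellipsoid method, while that of Theorem 1.5 is combinatorial.
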